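# Direction Is Cheaper than Distance: The Reach of Inner Product Manipulation under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Koyejo and Gupta proposed to judge a Byzantine-tolerant aggregation rule by the inner product of its expected output with the true gradient, and not by the distance between the two. We show that, when the noise distribution is unknown, their criterion can be met at far smaller gradients than any distance bound can certify. With noise variance $\sigma^2$ and a small fraction $\delta$ of many workers being Byzantine, every rule has worst-case bias $\Omega(\sigma\sqrt\delta)$. Yet the inner product can be kept positive down to gradient norm $\Theta(\sigma\delta\log(1/\delta))$, and no further. We determine this threshold for general tail assumptions, within a factor of two in every dimension and with the exact leading constant in dimension one. Consequently, SGD with a memoryless rule has limiting error $O(\sigma^2\delta^2\log^2(1/\delta))$ on smooth strongly convex losses, where the best previous bound was $O(\sigma^2\delta)$.

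## 1 INTRODUCTION

In synchronous distributed Stochastic Gradient Descent (SGD), a server repeatedly collects gradients from $m$ workers and merges them into one update. Up to $q=\delta m$ of the workers are Byzantine. They see the correct gradients, send whatever they like, and need not be the same workers from one iteration to the next.

Most defenses keep the aggregated vector close to the true gradient $g$. Xie et al. (2019) pointed out that descent depends instead on the sign of $\langle g,\mathbb E[\mathtt{Aggr}]\rangle$. They made this sign negative for coordinate-wise median and Krum, and called for defenses designed around their criterion. However, the distribution-free guarantees known to us still pass through distance. A rule within distance $B$ of $g$ points the right way when $\|g\|>B$, and under a variance bound $B$ cannot be of smaller order than $\sigma\sqrt\delta$.

Xie et al. showed that a distance bound is not sufficient for the right direction. We ask whether it is necessary. *Can a rule point in the right direction when the gradient is much smaller than the best achievable estimation error? If so, how small can the gradient be?*

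Table 1 summarizes the answer. Heavy tails cost a power of $1/\delta$ in distance, but only a logarithm in direction. Even a moment of order $1.01$ gives the same order in $\delta$ as a moment of order $100$.

**Table 1:** Distance versus direction, in units of $\sigma$, as $\delta\to0$ with $q\ge\sqrt m$. In every dimension, the smallest defensible gradient norm lies between $\frac12-o(1)$ and $1+o(1)$ times the last column. In dimension one the factor is $\frac12+o(1)$.

| Noise | Unavoidable bias (order) | Direction threshold |
|---|---|---|
| Finite variance | $\sqrt\delta$ | $\delta\log(1/\delta)$ |
| Finite $p$th moment, $p>1$ | $\delta^{1-1/p}$ | $\frac1{p-1}\,\delta\log(1/\delta)$ |
| Sub-exponential | $\delta\log(1/\delta)$ | $\delta\log\log(1/\delta)$ |
| Sub-Gaussian | $\delta\sqrt{\log(1/\delta)}$ | $\frac12\,\delta\log\log(1/\delta)$ |

Our defense multiplies one factor per worker. By independence, a small advantage of the right direction in each correct factor compounds exponentially in the expected product. The attackers control only $q$ factors, so the size of their vectors matters only through its logarithm.

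Our contributions are as follows:

- We construct an aggregation rule, $\mathtt{Product}$, that attains the upper bounds of Table 1 (Theorem 1).
- We give an inner product manipulation attack on every aggregation rule, which shows that the logarithms are necessary (Theorems 2 and 3).
- We prove that SGD with $\mathtt{Product}$ passes below the error floor $\delta\sigma^2$, commonly regarded as optimal for memoryless rules and for attackers with changing identities (Corollary 1). Our bound on the number of iterations is exponential in $m$. For fixed small $\delta$, this is unavoidable.

## 2 RELATED WORK

Blanchard et al. (2017) introduced Krum, with a resilience condition that already involves the expected inner product. They verify it through a distance bound. Yin et al. (2018) analyzed coordinate-wise median and trimmed mean. We take the threat model and the criterion from Xie et al. (2019).

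Under a variance bound, the optimal contamination error in mean estimation is of order $\sigma\sqrt\delta$ (see Lugosi and Mendelson, 2021). Nearly linear dependence on $\delta$ is known under further assumptions, such as symmetric noise (Novikov et al., 2023). We make no such assumption.

For SGD with a memoryless rule on $\mu$-strongly convex losses, the best error floor known to us is $O(\delta\sigma^2/\mu)$. Ruan et al. (2026) give a recent analysis, which is tight within the distance-based framework of Allouah et al. (2023). The closest work to ours is Karimireddy et al. (2021). Their Theorem II states that every permutation-invariant algorithm has worst-case error $\Omega(\delta\sigma^2/\mu)$ after $T$ iterations, provided that $q\ge4(1+\log T)$. They remark that it extends to all algorithms if the attackers change identities. The bound is often quoted without the condition on $T$, and we show that it is false without it. When identities are fixed or change rarely, history removes the floor altogether (Karimireddy et al., 2021; Dorfman et al., 2024).

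We borrow several tools. Clipping is used for Byzantine tolerance by Karimireddy et al. (2021). Products of per-sample factors underlie the estimator of Catoni (2012) and inference by betting (Waudby-Smith and Ramdas, 2024). Controlling the best such product by a regret bound follows Rakhlin and Sridharan (2017) and Orabona and Jun (2024), and the regret bound is that of Zinkevich (2003). Iverson et al. (2026) bound the sensitivity of accurate estimators from below by telescoping over layers of the hypercube, a device that we also use in Section 5.

## 3 PRELIMINARIES

### 3.1 STOCHASTIC GRADIENT DESCENT

The server minimizes a differentiable function $F:\mathbb R^d\to\mathbb R$ by iterating
$$x^{t+1}=x^t-\gamma^t\,\mathtt{Aggr}(\{\tilde v_1^t,\dots,\tilde v_m^t\}).$$
An aggregation rule $\mathtt{Aggr}$ is any measurable map from multisets of $m$ vectors to $\mathbb R^d$. It may depend on $q$ and on the following noise assumption.

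**Definition 1 (Admissible noise).** Fix a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi(1)=1$, such that $\psi(t)/t^p$ is nondecreasing on $[1,\infty)$ for some $p>1$. The law of a random vector $v$ with mean $g$ is *admissible* if $\mathbb E\,\psi(\|v-g\|/\sigma)\le1$.

The choice $\psi(t)=t^2$ is the usual assumption $\mathbb E\|v-g\|^2\le\sigma^2$. Norms are Euclidean, logarithms are natural, and $y_\pm=\max\{\pm y,0\}$. By rescaling, we set $\sigma=1$ from here through Section 5.

Convexity makes $\psi(t)/t$ nondecreasing, so $\psi(t)\le t$ on $[0,1]$. With Jensen's inequality, it also gives
$$\mathbb E\|v-g\|\le1,\qquad \mathbb E(\|v-g\|-R)_+\le R/\psi(R)\quad\text{for }R\ge1.\tag{1}$$

### 3.2 THREAT MODEL

Let $1\le q<m/2$, $n=m-q$ and $\delta=q/m$. In each iteration the server receives $\mathcal V\cup\mathcal U$. Given the past, the correct gradients $\mathcal V=\{v_1,\dots,v_n\}$ are i.i.d. from an admissible law with mean $g=\nabla F(x^t)$. An *attack* chooses $\mathcal U=\{u_1,\dots,u_q\}$ with knowledge of this law, the past, and $\mathcal V$.

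The DSSGD-Byzantine tolerance of Xie et al. (2019) requires a non-negative expected inner product. The rule that always outputs zero satisfies it, so we use the strict version.

**Definition 2 (Tolerance radius).** A rule is *$r$-tolerant* if, for every admissible law with $\|g\|\ge r$ and every attack, its expected output exists and
$$\langle g,\ \mathbb E[\mathtt{Aggr}(\mathcal V\cup\mathcal U)]\rangle>0.$$
The *tolerance radius* $r^*$ is the infimum of the $r>0$ for which an $r$-tolerant rule exists.

Rules that use fresh randomness or worker indices gain nothing. Averaging such a rule over its randomness and over the permutations of its inputs preserves $r$-tolerance.

## 4 DEFENSE TECHNIQUES

In this section, we define our rule and bound the gradient norm above which it is tolerant.

### 4.1 THE PRODUCT RULE

**Definition 3 (Product).** Fix $0<\epsilon\le1/10$ and $R\ge1/\epsilon$. Let $\hat x$ be the projection of $x$ onto the ball of radius $2R$ around the origin. For $\|w\|\le1$, put
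$$\phi_w(x)=\epsilon+(1+\epsilon)\|\hat x\|+\langle w,\hat x\rangle,\qquad \Phi(w)=\prod_{i=1}^m\phi_w(\tilde v_i).$$
Let $w^*$ be the maximizer of $\Phi$ on the unit ball that has the smallest norm. Then
$$\mathtt{Product}(\{\tilde v_1,\dots,\tilde v_m\})=\begin{cases}\Phi(1)-\Phi(-1),&d=1,\\ \Phi(w^*)\,w^*,&d\ge2.\end{cases}$$

The function $\log\Phi$ is concave, so $w^*$ is unique and is the solution of a convex program. The factors satisfy
$$\epsilon(1+\|\hat x\|)\le\phi_w(x)\le5R.\tag{2}$$
Write $H(w)=\prod_{i=1}^n\phi_w(v_i)$ for the product over the correct gradients. Under any attack,
$$\epsilon^qH(w)\le\Phi(w)\le(5R)^qH(w).\tag{3}$$

### 4.2 TOLERANCE OF THE PRODUCT RULE

The first lemma bounds the cost of choosing $w$ after seeing the data. Put
$$\Gamma=\min\{\sqrt n/\epsilon,\ 1+d\log(3n/\epsilon)\}.$$

**Lemma 1.** *Let $K$ be a closed convex subset of the unit ball with $0\in K$. If $\mathbb E\,\phi_w(v_1)\le\lambda$ for all $w\in K$, then $\mathbb E\max_{w\in K}H(w)\le e^\Gamma\lambda^n$.*

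*Proof.* By (2), each function $\ell_i(w)=\log\phi_w(v_i)$ is concave and has gradient norm at most $1/\epsilon$ on the unit ball. Set $\theta=\epsilon/\sqrt n$ and $w_1=0$. Let $w_{i+1}$ be the projection of $w_i+\theta\nabla\ell_i(w_i)$ onto $K$. For every $w\in K$,
$$\ell_i(w)-\ell_i(w_i)\le\langle\nabla\ell_i(w_i),w-w_i\rangle\le\frac{\|w_i-w\|^2-\|w_{i+1}-w\|^2}{2\theta}+\frac{\theta}{2\epsilon^2}.$$
Summing over $i$ gives $\max_KH\le e^{\sqrt n/\epsilon}\prod_i\phi_{w_i}(v_i)$. Since $w_i$ depends only on $v_1,\dots,v_{i-1}$, the last product has expectation at most $\lambda^n$.

For the other bound, take an $(\epsilon/n)$-net $K'\subseteq K$ with at most $(3n/\epsilon)^d$ points. Since $\log H$ is $(n/\epsilon)$-Lipschitz, $\max_KH\le e\sum_{w\in K'}H(w)$. Each summand has expectation at most $\lambda^n$. ∎

**Theorem 1.** *Let $\epsilon$ and $R$ be as in Definition 3, and let $\frac{R}{\epsilon\psi(R)}\le r\le\epsilon$. Suppose that*
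$$\begin{aligned}2(1-8\epsilon)\,nr&\ge q\log(5R/\epsilon)+\log2&&\text{if }d=1,\\ (1-8\epsilon)\,nr&\ge q\log(5R/\epsilon)+\Gamma+\log(4/\epsilon)&&\text{if }d\ge2.\end{aligned}\tag{4}$$
*Then $\mathtt{Product}$ is $r$-tolerant. More precisely, for every admissible law with $\|g\|\ge r$ and every attack,*
$$\langle g,\ \mathbb E[\mathtt{Product}(\mathcal V\cup\mathcal U)]\rangle\ge\tfrac12\epsilon^{m+1}\|g\|.$$

*Proof.* Let $v$ be a correct gradient. Put $w_g=g/\|g\|$ and $s=\min\{\|g\|,2R\}$, so that $\hat g=sw_g$ and $s\ge r$. With $\nu=\mathbb E\hat v$ and $c=\epsilon+(1+\epsilon)\mathbb E\|\hat v\|$, we have
$$\mathbb E\,\phi_w(v)=c+\langle w,\nu\rangle.$$
The number $c$ is unknown to the server, but it is the same for all $w$.

We first show that clipping nearly preserves the direction:
$$\|\nu-sw_g\|\le\epsilon s.\tag{5}$$
If $\|g\|\le R$, then (1) gives
$$\|\nu-g\|\le\mathbb E(\|v\|-2R)_+\le\mathbb E(\|v-g\|-R)_+\le\epsilon r\le\epsilon s.$$
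If $\|g\|>R$, then $\|\nu-\hat g\|\le\mathbb E\|v-g\|\le1\le\epsilon s$, because projection is 1-Lipschitz.

The Lipschitz property also gives $\mathbb E\|\hat v\|\le s+1$, and hence $c\le1+2\epsilon+2s$. Since $s\ge r$ and $r\le\epsilon$,
$$\frac{(1-3\epsilon)s}{c+s}\ge\frac{(1-3\epsilon)s}{1+2\epsilon+3s}\ge\frac{(1-3\epsilon)r}{1+5\epsilon}\ge(1-8\epsilon)r.\tag{6}$$
Let $\lambda_+=c+(1-\epsilon)s$, which is at least $\epsilon$. By (5) and independence, $\mathbb EH(w_g)\ge\lambda_+^n$.

**Case 1: $d=1$.** Let $\lambda_-=c-(1-\epsilon)s$. By (5), $0<\mathbb E\,\phi_{-w_g}(v)\le\lambda_-$. By (6),
$$\log(\lambda_+/\lambda_-)\ge2(1-\epsilon)s/c\ge2(1-8\epsilon)r.$$
We have $w_g\cdot\mathtt{Product}=\Phi(w_g)-\Phi(-w_g)$. By (3) and (4), its expectation is at least
$$\epsilon^q\lambda_+^n-(5R)^q\lambda_-^n\ge\tfrac12\epsilon^q\lambda_+^n\ge\tfrac12\epsilon^m.$$

**Case 2: $d\ge2$.** Let $K=\{w:\|w\|\le1,\ \langle w,w_g\rangle\le\epsilon\}$. On every input,
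$$\langle w_g,\mathtt{Product}\rangle\ge\epsilon\,\Phi(w_g)-2\max_K\Phi.\tag{7}$$
Indeed, if $w^*\notin K$, the left side is at least $\epsilon\Phi(w^*)\ge\epsilon\Phi(w_g)$. If $w^*\in K$, it is at least $-\Phi(w^*)\ge\epsilon\Phi(w_g)-2\Phi(w^*)$.

Let $\lambda_0=c+2\epsilon s$. By (5), $\mathbb E\,\phi_w(v)\le\lambda_0$ for all $w\in K$. By (6),
$$\log(\lambda_+/\lambda_0)\ge(\lambda_+-\lambda_0)/\lambda_+\ge(1-8\epsilon)r.$$
Taking expectations in (7), and using (3), Lemma 1 and (4), we obtain
$$\mathbb E\langle w_g,\mathtt{Product}\rangle\ge\epsilon^{q+1}\lambda_+^n-2(5R)^qe^\Gamma\lambda_0^n\ge\tfrac12\epsilon^{q+1}\lambda_+^n\ge\tfrac12\epsilon^{m+1}.\qquad∎$$

**Remark 1.** A clipped average pays order $\delta R$ for the attackers and $R/\psi(R)$ for the clipped tail. For finite variance these costs balance at $\sqrt\delta$. The product replaces the first cost by $\delta\log R$, so it can afford the much larger radius $R=1/\delta$.

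**Remark 2.** Suppose that the attackers inspect $m$ correct gradients and then choose which $q$ to overwrite. Then $\Phi(w)$ is within a factor $(5R/\epsilon)^{q}$ of the product over all $m$ correct gradients. The same proof gives $r$-tolerance, with $n$ replaced by $m$ and $q$ by $2q$ in (4).

#### 4.2.1 Toy Example

Take $d=1$, $n=1000q$, $\epsilon=0.1$ and $R=10$, with $q$ large. A correct gradient equals $20$ with probability $1/2000$ and is $0$ otherwise, so $g=0.01$. If all attackers send $-20$, the server typically sees about twice as many copies of $-20$ as of $20$. On such inputs the median and Krum return $0$, while the average and $\mathtt{Product}$ are negative.

However, $\mathbb E\,\phi_1(v)=0.121$ and $\mathbb E\,\phi_{-1}(v)=0.101$, so $\mathbb EH(1)/\mathbb EH(-1)>e^{180q}$. Every Byzantine factor lies in $[0.1,42.1]$, so any attack offsets at most a factor $421^q<e^{7q}$. The expected output is therefore positive. It is carried by rare batches that contain more copies of $20$ than the attackers can cancel.

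## 5 ATTACK TECHNIQUES

In this section, we attack arbitrary rules, first in direction and then in distance. The standard argument makes two laws indistinguishable with high probability. As the toy example shows, that is not enough here, because a rule may put almost all of its weight on the event where the imitation fails.

### 5.1 INNER PRODUCT MANIPULATION

**Theorem 2.** *Let $0<\epsilon\le1/10$, $R\ge1/\epsilon$ and $0<r\le\frac{\epsilon R}{8\psi(R)}$. If an $r$-tolerant rule exists in some dimension $d\ge1$, then*
$$\frac{2nr}{1-6\epsilon}>q\log\frac{qR}{55\,nr}-\log(3n).\tag{8}$$

*Proof.* Restrict the inputs to the first axis and keep the first coordinate of the output. This gives an $r$-tolerant scalar rule $A_0$. Negation preserves admissibility, so the odd rule $A(X)=A_0(X)-A_0(-X)$ is also $r$-tolerant.

Set
$$a=R/2,\qquad b=1-2\epsilon,\qquad\alpha=r/a,\qquad\beta=\frac r{(1-4\alpha)b}.$$
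Since $\psi(R)\ge R$, we have $r\le\epsilon/8$, $\alpha\le\epsilon/40$ and $\beta\le r/(1-3\epsilon)$. Consider three laws on $S=\{\pm a,\pm b\}$:

| | $a$ | $-a$ | $b$ | $-b$ |
|---|---|---|---|---|
| $P_0$ | $2\alpha$ | $2\alpha$ | $\frac{1-4\alpha}2$ | $\frac{1-4\alpha}2$ |
| $P_1$ | $2\alpha$ | $\alpha$ | $\frac{1-3\alpha}2$ | $\frac{1-3\alpha}2$ |
| $P_2$ | $2\alpha$ | $2\alpha$ | $\frac{(1-4\alpha)(1+\beta)}2$ | $\frac{(1-4\alpha)(1-\beta)}2$ |

Both $P_1$ and $P_2$ have mean $r$. Both are admissible, because
$$\psi(b+r)+4\alpha\,\psi(a+r)\le1-\epsilon+8r\psi(R)/R\le1.$$

Write $\mathbb E_i$ for expectation over $V\sim P_i^n$. Call the entries $\pm a$ *outliers*, and let $N$ be their number in $V$. The attackers send the values in $S$ that minimize the output, which then equals
$$f(V)=\min_{U\in S^q}A(V\cup U).$$
Tolerance gives $\mathbb E_1f>0$ and $\mathbb E_2f>0$. The function $f$ is symmetric in the entries of $V$, and
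$$f(V)+f(V')\le0\quad\text{whenever $V$ and $-V'$ differ in at most $q$ positions.}\tag{9}$$
To see this, note that some multiset $X$ of $m$ elements of $S$ contains both $V$ and $-V'$. Then $f(V)\le A(X)$ and $f(V')\le A(-X)=-A(X)$.

Put $W=\mathbb E_0f_-$. We show that $\mathbb E_0f_+$ is a tiny fraction of $W$.

**Step 1: Batches with at least $q$ outliers.** Let $\pi_k=P_0^n(N=k)$. Since $\pi_j/\pi_{j-1}\le5n\alpha/j$, for $q\le k\le n$ we have
$$\frac{\pi_k}{\pi_{k-q}}\le\frac{(5n\alpha)^q}{q!}\le\eta:=\Big(\frac{5en\alpha}q\Big)^q.$$
Draw $V$ from $P_0^n$ conditioned on $N=k$. Replace a uniformly random set of $q$ of its outliers by independent uniform elements of $\{\pm b\}$, and then negate all entries. The result $V'$ has the law $P_0^n$ conditioned on $N=k-q$. By (9), $f_+(V)\le f_-(V')$. Taking expectations, multiplying by $\pi_k$ and summing over $k$ gives
$$\mathbb E_0[f_+;\,N\ge q]\le\eta W.\tag{10}$$

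**Step 2: Batches with fewer than $q$ outliers.** Under $P_1^n$, condition on the positions and values of the outliers, with $N\le q-1$. The other entries are $b$ times independent uniform signs. Let $J$ be the sum of these signs. By symmetry, $f=h(J)$ for some function $h$. All indices in this step range over the support of $J$.

Negating the outliers changes at most $q-1$ positions, so (9) allows one further change of sign. Hence
$$h(j)+h(j')\le0\quad\text{whenever }|j+j'|\le2.$$
In particular, $D(j):=-h(j)-h(-j)$ is non-negative, and $h(j)\le0$ for $|j|\le1$. For $j\ge2$ and either choice of sign,
$$h(\pm j)\le-h(\mp(j-2))=h(\pm(j-2))+D(j-2).$$
By induction, $h_+(j)\le\sum_{0\le i<|j|}D(i)$.

The law of $J$ is symmetric and unimodal, with at most $n+1$ atoms. So $\Pr(|J|>i)\le n\Pr(J=i)$ for $i\ge0$, and
$$\mathbb E\,h_+(J)\le n\sum_{i\ge0}D(i)\Pr(J=i)\le n\,\mathbb ED(J)=-2n\,\mathbb E\,h(J).$$
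Averaging over the outliers yields
$$\mathbb E_1[f;\,N<q]\le-\frac1{2n}\,\mathbb E_1[f_+;\,N<q].\tag{11}$$

**Step 3: Tolerance at $P_1$.** The likelihood ratio $P_1^n/P_0^n$ lies between $2^{-N}$ and $e^{2n\alpha}$. Combining $\mathbb E_1f>0$ with (11) and (10), we get
$$\mathbb E_0[f_+;N<q]\le2^q\,\mathbb E_1[f_+;N<q]\le2^{q+1}n\,\mathbb E_1[f_+;N\ge q]\le2^{q+1}n\,e^{2n\alpha}\eta W.$$
Adding (10) gives
$$\mathbb E_0f_+\le3n\,2^qe^{2n\alpha}\eta\,W.\tag{12}$$

**Step 4: Tolerance at $P_2$.** The likelihood ratio $P_2^n/P_0^n$ lies between $(1-\beta)^n$ and $(1+\beta)^n$. Therefore
$$0<\mathbb E_2f\le(1+\beta)^n\,\mathbb E_0f_+-(1-\beta)^nW.$$
Together with (12), this forces $W>0$ and
$$n\log\frac{1+\beta}{1-\beta}+2n\alpha>q\log\frac q{10en\alpha}-\log(3n).$$
On the right, $10en\alpha=20enr/R\le55nr/R$. The left side is at most
$$\frac{2n\beta}{1-\beta}+\frac{4nr}R\le\frac{2nr}{1-4\epsilon}+4\epsilon nr\le\frac{2nr}{1-6\epsilon}.$$
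This proves (8). ∎

**Remark 3.** The logarithm comes from a conflict between two laws with the same mean. Under $P_1$ the signal lies in the outliers, so the rule must give great weight to batches with many of them. Under $P_2$ the attackers turn this weight against the rule. They send large vectors to amplify a batch that points the wrong way, and small vectors to mute one that points the right way. Xie et al. (2019) use large vectors against the median and small ones against Krum, and our argument combines the two.

### 5.2 DISTANCE MANIPULATION

The next bound is the classical rate of robust mean estimation, with its classical two-point example. We check that it holds for the bias alone, so that distance and direction are compared on the same vector $\mathbb E[\mathtt{Aggr}]$.

**Proposition 1.** *If a rule satisfies $\|\mathbb E[\mathtt{Aggr}(\mathcal V\cup\mathcal U)]-g\|\le B$ for all admissible laws and all attacks, then $B\ge\frac1{16}\,\delta\,\psi^{-1}(1/\delta)$.*

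*Proof.* As before, we may assume $d=1$. Put $a=\psi^{-1}(1/\delta)\le1/\delta$ and $\alpha=\delta/4$. Let $y_k$ be the output on $k$ copies of $a$ and $m-k$ zeros. The point mass at $0$ is admissible, so $y_k\le B$ for $k\le q$.

Now let a correct gradient equal $a$ with probability $\alpha$ and $0$ otherwise. This law is admissible, since $\psi(\alpha a)+\alpha\psi(a)\le1/2$. Let $N$ count the correct copies of $a$. The attackers can produce either $y_N$ or $y_{N+1}$, as they prefer. Hence $\mathbb E\,y_N\ge\alpha a-B$ and $\mathbb E|y_{N+1}-y_N|\le2B$.

For $k\ge q$ we have $\Pr(N=k+1)\le\frac12\Pr(N=k)$, and so $\Pr(N>k)\le\Pr(N=k)$. Telescoping gives
$$\mathbb E\,y_N\le B+\sum_{k=q}^{n-1}|y_{k+1}-y_k|\Pr(N>k)\le3B.$$
Thus $4B\ge\alpha a$. ∎

## 6 CASE STUDY

In this section, we evaluate our bounds on specific noise classes and apply them to SGD. We restore the noise scale $\sigma$.

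### 6.1 THE TOLERANCE RADIUS

Let $R_\delta>1$ be the unique solution of $\psi(R)/R=1/\delta$, and put $\Lambda=\log R_\delta$.

**Theorem 3.** *Fix $\psi$. Let $m$, $q$ and $d$ vary so that*
$$\delta\to0\qquad\text{and}\qquad\frac{q\Lambda}{\min\{\sqrt m,\ d\log m\}}\to\infty.$$
*Then*
$$\big(\tfrac12-o(1)\big)\,\sigma\delta\Lambda\ \le\ r^*\ \le\ \big(1+o(1)\big)\,\sigma\delta\Lambda.$$
*If $d=1$, then $r^*=(\frac12+o(1))\,\sigma\delta\Lambda$. The rule $\mathtt{Product}$ attains both upper bounds.*

*Proof.* Take $\sigma=1$ and fix $\epsilon\in(0,1/10]$. Definition 1 gives $\Lambda\to\infty$ and $\Lambda\le\log(1/\delta)/(p-1)$, so $\delta\Lambda\to0$. By hypothesis, $\Gamma$ and $\log m$ are $o(q\Lambda)$.

For the upper bounds, take $R=R_\delta$ and $r=\kappa\delta\Lambda/(1-9\epsilon)$, where $\kappa=1/2$ if $d=1$ and $\kappa=1$ otherwise. Eventually $R\ge1/\epsilon$ and $R/(\epsilon\psi(R))=\delta/\epsilon\le r\le\epsilon$. The left side of (4) equals $\frac{1-8\epsilon}{1-9\epsilon}(1-\delta)q\Lambda$, and the right side is $(1+o(1))q\Lambda$. So Theorem 1 eventually applies.

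For the lower bound, take
$$r=\tfrac12(1-7\epsilon)\delta\Lambda,\qquad R=R_\delta\Big(\frac\epsilon{8\Lambda}\Big)^{1/(p-1)}.$$
Then $\log R=(1-o(1))\Lambda$, so eventually $1/\epsilon\le R\le R_\delta$. The monotonicity of $\psi(t)/t^p$ gives
$$\frac{\psi(R)}R\le\Big(\frac R{R_\delta}\Big)^{p-1}\frac1\delta=\frac\epsilon{8\delta\Lambda},$$
so $r$ meets the hypothesis of Theorem 2. The left side of (8) is at most $\frac{1-7\epsilon}{1-6\epsilon}q\Lambda$. Since $nr\le q\Lambda$, the right side is at least
$$q\log\frac R{55\Lambda}-\log(3m)=(1-o(1))q\Lambda.$$
Hence (8) eventually fails, and no rule is $r$-tolerant. Letting $\epsilon\to0$ completes the proof. ∎

**Remark 4.** When $q\ge\sqrt m$, the second hypothesis follows from the first, whatever the dimension. For $\psi(t)=t^p$ we have $\Lambda=\log(1/\delta)/(p-1)$. For $\psi(t)=(e^{t^k}-1)/(e-1)$ with $k\in\{1,2\}$ we have $\Lambda\sim\frac1k\log\log(1/\delta)$. Together with Proposition 1, this gives Table 1.

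### 6.2 CONVERGENCE OF SGD

Choose $\epsilon$ and $R$ so that Theorem 1 holds with radius $r/\sigma$. Apply $\mathtt{Product}$ to the vectors $\tilde v_i^t/\sigma$, and divide the result by $(5R)^m$. The resulting update $A^t$ has norm at most $1$. Let $\mathbb E_t$ denote expectation given the past, and put $\rho=\frac\epsilon2(\frac\epsilon{5R})^m$. By Theorem 1,
$$\langle\nabla F(x^t),\mathbb E_tA^t\rangle\ge\rho r\quad\text{whenever }\|\nabla F(x^t)\|\ge r.\tag{13}$$

**Corollary 1.** *Let $F$ have an $L$-Lipschitz gradient and a finite infimum $F^*$, and let $x^{t+1}=x^t-\gamma^tA^t$. The following hold under every attack.*

*(a) If $\gamma^t=\rho r/L$, the first $t$ with $\|\nabla F(x^t)\|<r$ has expectation at most $2L(F(x^0)-F^*)/(\rho r)^2$.*

*(b) Suppose that $\|\nabla F\|^2\ge2\mu(F-F^*)$, as holds for $\mu$-strongly convex $F$. If the positive step sizes satisfy $\sum_t\gamma^t=\infty$ and $\sum_t(\gamma^t)^2<\infty$, then almost surely*
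$$\limsup_{t\to\infty}\,(F(x^t)-F^*)\le\frac{r^2}{2\mu}.$$

*For finite variance, in the regime of Theorem 3, the last bound can be taken to be $(1+o(1))\,\sigma^2\delta^2\log^2(1/\delta)/(2\mu)$.*

*Proof.* Let $\Delta_t=F(x^{t+1})-F(x^t)$. Smoothness gives
$$|\Delta_t+\gamma^t\langle\nabla F(x^t),A^t\rangle|\le L(\gamma^t)^2/2.$$
In (a), it follows from (13) that $\mathbb E_t\Delta_t\le-(\rho r)^2/(2L)$ before the stopping time. Summing over $t$ proves the claim.

For (b), let $Y_t=(F(x^t)-F^*-r^2/(2\mu))_+$. Then $Y_{t+1}^2\le(Y_t+\Delta_t)^2$, and $Y_t>0$ implies $\|\nabla F(x^t)\|>r$. Using (13) and $\|\nabla F\|^2\le2L(F-F^*)$, we find a constant $C$, independent of $t$, such that
$$\mathbb E_tY_{t+1}^2\le Y_t^2+C(\gamma^t)^2(1+Y_t^2)-2\rho r\gamma^tY_t.$$
We use the theorem of Robbins and Siegmund (1971): if non-negative adapted sequences satisfy $\mathbb E_tX_{t+1}\le(1+a_t)X_t+a_t-Z_t$ with $\sum_ta_t<\infty$, then almost surely $X_t$ converges and $\sum_tZ_t<\infty$. Thus $Y_t$ converges and $\sum_t\gamma^tY_t<\infty$. Since $\sum_t\gamma^t=\infty$, the limit is $0$. ∎

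### 6.3 DISCUSSION

Corollary 1 concerns what is achievable in the limit, and we do not propose $\mathtt{Product}$ for practical training. The rule relies on exact independence and on a budget $q$ that is never exceeded. Its iteration bound is $e^{O(m\log R)}$, up to factors that depend on the problem. Some exponential cost is necessary: by the theorem of Karimireddy et al. (2021) quoted in Section 2, beating a certain constant times $\delta\sigma^2/\mu$ in the worst case takes more than $e^{q/4-1}$ iterations. Our result shows that their bound restricts the time needed to pass this level, and does not restrict the limiting accuracy.

Two gaps remain. For $d\ge2$ we locate the leading constant only within $[\frac12,1]$. For very few attackers, when $q\Lambda=O(\min\{\sqrt m,d\log m\})$, Theorems 1 and 2 still hold but need not match. In addition, Theorem 2 concerns aggregation rules, and makes no claim about servers that keep a history.

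## 7 CONCLUSION

We have determined how small a gradient can be defended against inner product manipulation when the server knows only a tail bound on the noise. For many workers and a small Byzantine fraction, the threshold is of order $\sigma\delta\log R_\delta$, where $\psi(R_\delta)/R_\delta=1/\delta$. Under finite variance it is $\sigma\delta\log(1/\delta)$, compared with $\sigma\sqrt\delta$ for any argument based on distance. The inner product criterion was introduced to expose weak defenses, and it also admits guarantees that robust mean estimation cannot give.
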